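# Individual Treatment Effect: Sharp Bounds on the Whole Distribution for Ordinal, Continuous and Vector Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial identifies the distribution of each potential outcome, but not that of the individual treatment effect (ITE). The known bounds on the pmf and cdf of the ITE are sharp one point at a time and do not say which whole distributions are possible. We answer this question whenever one of the three distributions involved is, in a precise sense, wider than the other two. A distribution is then possible if and only if it lies, in convex order, between the two ITE distributions given by the Fréchet–Hoeffding bounds. With normal, logistic or uniform arms, this covers every distribution that is either less or more dispersed than the wider arm. For ordinal outcomes we obtain an exact min–max formula. A different argument gives the characterization for vector outcomes in any dimension. For normal arms with unequal variances, the scale in our conditions cannot be changed. Finally, for balanced contrasts among $K\ge3$ normal arms we determine all possible distributions up to a scale factor $\sqrt{1-2/K}$, which sharpens the three-Gaussian theorem of Hua, Song and Tudose.

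## 1 Introduction

A prediction interval for the ITE is valid only if it has the stated coverage under every ITE distribution compatible with the trial. The set of compatible distributions is therefore the complete description of what a large trial reveals about the ITE. Zhang and Richardson (2025) describe this set for binary outcomes, where it is determined by the two Fréchet–Hoeffding couplings. For ordinal outcomes they give sharp bounds on each value of the pmf. Sharp bounds on each value of the cdf go back to Makarov (1982) and Rüschendorf (1982), and were applied to treatment effects by Fan and Park (2010). Such bounds need not be attainable together (Firpo and Ridder 2019).

Finding all possible distributions of a sum with given marginals is a long-standing problem (Wang 2015). Wang and Wang (2016) determine when variables whose densities are all decreasing can have a constant sum. For two standard uniform summands, Mao et al. (2019) settle unimodal sums, and Chaudhary and Khandelwal (2026) show that convex order decides the question for sums with density at most one. For two standard Gaussian vectors, Eldan (2016) and Song (2026) give sufficient conditions. Hua et al. (2026) show that a vector dominated in convex order by a standard Gaussian is a sum of three standard Gaussians.

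We give necessary and sufficient conditions that apply to general families of marginals. Section 2 recalls the bounds implied by the Fréchet–Hoeffding couplings. Section 3 shows that they characterize the whole pmf of the ITE when one distribution is the widest. Section 4 treats continuous outcomes and covariates, and Section 5 treats vector outcomes and several arms. Section 6 shows that the scale in our conditions is optimal. Section 7 returns to prediction intervals and to the Fisher and Neyman null hypotheses.

## 2 The limits to inference for the distribution of the ITE

Let $Y_0,Y_1$ be the potential outcomes. We take their marginal distributions as known, and write $\theta=EY_1-EY_0$ for the average treatment effect (ATE). All variables have finite means. We write $F_X$ and $Q_X$ for the cdf and the left-continuous quantile function of $X$, and $U$ for a standard uniform variable.

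We represent a candidate ITE distribution by a variable $\Delta$. It is *compatible* if $Y_1-Y_0$ has the distribution of $\Delta$ under some coupling of the two arms. We write $X\le_{cx}X'$ if $E\phi(X)\le E\phi(X')$ for all convex $\phi$. It is enough to check Lipschitz $\phi$.

### 2.1 What do the Fréchet–Hoeffding bounds imply?

The comonotonic and countermonotonic couplings give the effects
$$\Delta^-=Q_{Y_1}(U)-Q_{Y_0}(U),\qquad \Delta^+=Q_{Y_1}(U)-Q_{Y_0}(1-U).$$

**Proposition 1** (Cambanis et al. 1976). *Every compatible $\Delta$ satisfies*
$$\Delta^-\le_{cx}\Delta\le_{cx}\Delta^+.\tag{1}$$

### 2.2 Are these bounds sufficient?

For binary outcomes they are. A distribution on $\{-1,0,1\}$ with mean $\theta$ is determined by $E|\Delta|$. So (1) describes a line segment, and both of its endpoints are compatible.

In general they are not. Let both arms be uniform on $[0,1]\cup[3,4]$, and let $\Delta=\pm1$ with equal probability. Then (1) holds, but $Y_0\pm1$ is almost surely outside the support of $Y_1$.

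## 3 Sharp bounds on the whole pmf for ordinal outcomes

In this section all variables take finitely many integer values.

**Definition 2.** Let $T_Z$ be the least concave function on $[0,1]$ lying on or above all the points $(F_Z(j),F_Z(j+1))$, $j\in\mathbb Z$. We call $X$ *narrower* than $Z$, and write $X\preceq Z$, if
$$F_X(k+1)\ge T_Z(F_X(k))\quad\text{whenever }F_X(k)>0.$$

Thus $X$ moves through its quantiles at least as fast as $Z$. A binary variable is narrower than every $Z$. If $Z$ has a log-concave pmf, then $T_Z$ interpolates the points with $F_Z(j)>0$, so every shift of $Z$ is narrower than $Z$.

**Theorem 3.** *If $X_1,\dots,X_n\preceq Z$, then*
$$\min E\Big|Z-\sum_iX_i\Big|=\max_{t\in\mathbb Z^n}\Big\{E\Big|Z-\sum_it_i\Big|-\sum_iE|X_i-t_i|\Big\},$$
*where the minimum is over all couplings. In particular, $Z=\sum_iX_i$ under some coupling if and only if*
$$E\Big|Z-\sum_it_i\Big|\le\sum_iE|X_i-t_i|\quad\text{for all }t.\tag{2}$$

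So the triangle inequality is the only constraint.

**Corollary 4.**

*(a) If $Y_0\preceq Y_1$ and $\Delta\preceq Y_1$, then $\Delta$ is compatible if and only if $\Delta^-\le_{cx}\Delta$.*

*(b) If $Y_1\preceq\Delta$ and $-Y_0\preceq\Delta$, then $\Delta$ is compatible if and only if $\Delta\le_{cx}\Delta^+$.*

*Proof.* Necessity is Proposition 1. For (a), take $(X_1,X_2,Z)=(Y_0,\Delta,Y_1)$. Inequality (2) holds with $\Delta^-$ in place of $\Delta$, because $\Delta^-$ is compatible. Passing to $\Delta$ can only increase its right side. For (b), take $(X_1,X_2,Z)=(Y_1,-Y_0,\Delta)$. Now (2) holds for $\Delta^+$, and passing to $\Delta$ can only decrease its left side. ∎

If the control arm is the widest, apply (a) to $(-Y_1,-Y_0)$ in place of $(Y_0,Y_1)$. This leaves the ITE unchanged.

### 3.1 A construction from monotone paths

We allow several strata, which will be needed for covariates. Each of finitely many strata $c$ has a weight $w_c>0$, a nonempty index set $J_c\subseteq\{1,\dots,n\}$ and a variable $Z_c$. Every index belongs to some $J_c$. Put
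$$W_i=\sum_{c:\,i\in J_c}w_c,\qquad t(c)=\sum_{i\in J_c}t_i,\qquad \Psi(t)=\sum_cw_cE|Z_c-t(c)|-\sum_iW_iE|X_i-t_i|.$$

A *decomposition* gives, for each $c$, a random vector $(X_{ic})_{i\in J_c}$ whose sum is distributed as $Z_c$. Its $i$th *pooled margin* is the mixture of the distributions of the $X_{ic}$ with weights $w_c/W_i$. Theorem 3 needs only one stratum, of weight one and containing all indices.

**Proposition 5.** *Let $X_i$ take values in $\{a_i,\dots,b_i\}$ and have cdf $F_i$. Let $Z_c$ take values in $\{a(c),\dots,b(c)\}$ and have cdf $G_c$. Suppose there are concave functions $T_i$ on $[0,1]$, with $T_i(u)\ge u$, such that*
$$F_i(k+1)\ge T_i(F_i(k))\qquad\text{for }a_i\le k\le b_i-2,\tag{3}$$
$$G_c(j+1)\le T_i(G_c(j))\qquad\text{for }i\in J_c,\ a(c)\le j\le b(c)-2.\tag{4}$$
*Then there is a decomposition whose pooled margins have cdfs $F_i'$ with*
$$\sum_iW_i\sum_k|F_i'(k)-F_i(k)|\le\max_{a\le t\le b}\Psi(t).$$

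*Proof.* A *path* goes from $a$ to $b$ in $\mathbb Z^n$, raising one coordinate by one at each step. Given a path, let $(X_{ic})_{i\in J_c}$ be its $J_c$-coordinates at a time when their sum equals $Z_c$. This defines a decomposition.

Suppose coordinate $i$ is raised from $k$ to $k+1$ at position $t$. Then $X_{ic}\le k$ exactly when $Z_c\le t(c)$. So the pooled cdf at $k$ is
$$N_i(k)=W_i^{-1}\sum_{c:\,i\in J_c}w_cG_c(t(c)).\tag{5}$$
A random path, independent of the $Z_c$, gives $F_i'=EN_i$. Define its *error* as $\sum_iW_i\sum_{k=a_i}^{b_i-1}|EN_i(k)-F_i(k)|$. Put
$$P(t)=\sum_cw_c\sum_{j=a(c)}^{t(c)-1}G_c(j)-\sum_iW_i\sum_{k=a_i}^{t_i-1}F_i(k),\qquad g(a,b)=2\max_{a\le t\le b}P(t)-P(a)-P(b).$$
Since $E|X-k-1|-E|X-k|=2F_X(k)-1$, the function $\Psi-2P$ is constant. Also $\Psi(a)+\Psi(b)=0$. Hence $g(a,b)=\max\Psi$.

We prove the following claim by induction on the length $\sum_i(b_i-a_i)$.

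*Claim.* Keep the $G_c$ fixed. For any box on which (4) holds, and any array $F_i(k)\in[0,1]$, $a_i\le k<b_i$, satisfying (3), some random path has error at most $g(a,b)$, with $N_i$ defined by (5).

Such an array is nondecreasing in $k$, because $T_i(u)\ge u$. Restricting to a smaller box changes $P$ only by a constant. Length zero is trivial. For length one, the only path has error $|P(b)-P(a)|=g(a,b)$. Assume the length is at least two.

*Case 1: $P$ has a maximizer other than $a$ and $b$, or some $F_i(k)$ equals $0$ or $1$.* We find $t\notin\{a,b\}$ with
$$g(a,t)+g(t,b)\le g(a,b).\tag{6}$$
A maximizer $t\notin\{a,b\}$ satisfies (6) with equality. If some $F_i(k)=0$, then $F_i(a_i)=0$. Taking $t=a+e_i$, where $e_i$ is the $i$th unit vector, gives $P(t)\ge P(a)$. So $g(a,t)=P(t)-P(a)$, and (6) follows. If some $F_i(k)=1$, then $F_i(b_i-1)=1$, and $t=b-e_i$ works in the same way.

Apply the induction hypothesis on $[a,t]$ and on $[t,b]$, and join the two random paths. Their errors add, so (6) proves the claim.

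*Case 2: $P$ is maximized only at $a$ or $b$, and all $F_i(k)\in(0,1)$.* Here $g(a,b)=|P(b)-P(a)|$. Consider the path that raises the first coordinate all the way, then the second, and so on. Let $N$ be its array (5). The other coordinates stay fixed while coordinate $i$ is raised, so (4) and the concavity of $T_i$ give
$$N_i(k+1)\le T_i(N_i(k))\qquad\text{for }a_i\le k\le b_i-2.\tag{7}$$
If $F=N$ we are done. Otherwise put $F^s=F+s(F-N)$ for $s\ge0$, and let $P^s$ and $g^s$ correspond to $F^s$.

The function $P$ built from $N$ is constant along our path, so it takes the same value at $a$ and $b$. As $P$ is affine in the array,
$$P^s(b)-P^s(a)=(1+s)\{P(b)-P(a)\}.$$
The conditions defining Case 2 are open, and they fail for large $s$. Let $s>0$ be the first value at which they fail. By continuity, the entries of $F^s$ lie in $[0,1]$, and one of $a,b$ still maximizes $P^s$. Hence $g^s(a,b)=(1+s)g(a,b)$.

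We have $F=(F^s+sN)/(1+s)$. By (3), concavity and (7),
$$F_i^s(k+1)+sN_i(k+1)\ge(1+s)T_i(F_i(k))\ge T_i(F_i^s(k))+sN_i(k+1).$$
So $F^s$ satisfies (3) and falls under Case 1. It therefore has a random path with error at most $(1+s)g(a,b)$. Use that path with probability $1/(1+s)$, and the path defining $N$ otherwise. The resulting error for $F$ is at most $g(a,b)$. ∎

Moving one summand at a time also appears, in dual form, in Chaudhary and Khandelwal (2026, Lemma 3.3).

### 3.2 Proof of Theorem 3

The triangle inequality shows that the minimum is at least the maximum.

For the converse, let $a_i$ and $b_i$ be the smallest and largest values of $X_i$. Let $Z'$ be $Z$ clipped to $[\sum_ia_i,\sum_ib_i]$. Apply Proposition 5 to $Z'$, with one stratum and $T_i=T_Z$. It writes $Z'=\sum_iX_i'$.

Attach $X_i$ to $X_i'$ by the comonotonic coupling, under which $E|X_i-X_i'|=\sum_k|F_i(k)-F_i'(k)|$. Then for some $a\le t\le b$,
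$$E\Big|Z-\sum_iX_i\Big|\le E|Z-Z'|+E\Big|Z'-\sum_it_i\Big|-\sum_iE|X_i-t_i|.$$
The first two terms on the right add to $E|Z-\sum_it_i|$. ∎

## 4 Beyond ordinal outcomes

Recall that $X$ is *less dispersed* than $Z$, written $X\le_{disp}Z$, if $Q_Z-Q_X$ is nondecreasing.

**Definition 6.** In this section, $X\preceq Z$ means that $X\le_{disp}R\le_{disp}Z$ for some $R$ with a log-concave density.

When $Z$ itself has a log-concave density, this is just $X\le_{disp}Z$. The example in Section 2.2 has $\Delta\le_{disp}Y_1$, so log-concavity cannot simply be dropped.

**Theorem 7.** *If $X_1,\dots,X_n\preceq Z$, then $Z=\sum_iX_i$ under some coupling if and only if (2) holds for all $t\in\mathbb R^n$. In that case one can take $X_i=f_i(Z)$, where $(f_1,\dots,f_n)$ are random nondecreasing functions independent of $Z$.*

**Corollary 8.** *Corollary 4 holds with Definition 6. In particular, let the two arms belong to the location-scale family of a symmetric log-concave density. If $\Delta$ is either less or more dispersed than the wider arm, then*
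$$\Delta\text{ is compatible}\iff\Delta^-\le_{cx}\Delta\le_{cx}\Delta^+.$$

*Proof.* Repeat the proof of Corollary 4. For the second statement, take $R$ to be the wider arm. ∎

Less dispersed distributions may have atoms, many modes and unbounded support. More dispersed distributions may have gaps in their support. With two standard uniform arms, the more dispersed case is the theorem of Chaudhary and Khandelwal (2026) on densities at most one.

### 4.1 Proof of Theorem 7

Necessity is the triangle inequality. We prove sufficiency with strata:

> If $X_i\le_{disp}R_i\le_{disp}Z_c$ whenever $i\in J_c$, each $R_i$ has a log-concave density, and $\Psi\le0$ on $\mathbb R^n$, then some decomposition has the distributions of the $X_i$ as its pooled margins.

*Step 1: the functions $T_i$.* Let $h=1/m$ for a large integer $m$, and let $r_i$ be the density of $R_i$. Put $T_i(u)=F_{R_i}(Q_{R_i}(u)+h)$, extended continuously to $[0,1]$. Then $T_i(u)\ge u$. Its derivative is $r_i(y+h)/r_i(y)$ at $y=Q_{R_i}(u)$. This is nonincreasing by log-concavity, so $T_i$ is concave.

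Suppose $u=F_i(x)>0$ and $u<v<T_i(u)$. Then
$$Q_{X_i}(v)\le Q_{X_i}(u)+Q_{R_i}(v)-Q_{R_i}(u)\le x+h.$$
Hence $F_i(x+h)\ge T_i(F_i(x))$ whenever $F_i(x)>0$.

Next suppose $i\in J_c$ and $G_c(z)<u<v<G_c(z+h)$. Then
$$Q_{R_i}(v)-Q_{R_i}(u)\le Q_{Z_c}(v)-Q_{Z_c}(u)\le h,$$
so $v\le T_i(u)$. By continuity, $G_c(z+h)\le T_i(G_c(z))$ for all $z$.

*Step 2: discretization.* Let $b_i=m^2$, and let $a_i$ be the least integer $a\ge-m^2$ with $F_i(ah)>0$. Clip $\lceil X_i/h\rceil$ to $[a_i,b_i]$ and $\lceil Z_c/h\rceil$ to $[a(c),b(c)]$. By Step 1 these variables satisfy (3) and (4). Multiply them by $h$, and call the results $X_i^m$ and $Z_c^m$.

We have $E(a_ih-X_i)_+\le h+E(-m-X_i)_+\to0$, so $X_i^m\to X_i$ in $L^1$. Sending all $t_i$ to $+\infty$, and then to $-\infty$, in $\Psi\le0$ gives $\sum_cw_cEZ_c=\sum_iW_iEX_i$. Since $|x|=2x_+-x$, it follows that
$$\sum_cw_cE(t(c)-Z_c)_+\le\sum_iW_iE(t_i-X_i)_+.$$
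Taking $t=ah$ shows that the lower clipping of $Z_c$ is negligible. So $Z_c^m\to Z_c$ in $L^1$ as well.

*Step 3: the limit.* By Step 2, the function $\Psi$ built from $X_i^m$ and $Z_c^m$ is at most $o(1)$, uniformly in $t$. Proposition 5, rescaled by $h$, gives decompositions of the $Z_c^m$ whose pooled cdfs converge to the $F_i$ in $L^1$.

The distribution of $X_{ic}$ is at most $W_i/w_c$ times its pooled margin, so these decompositions are tight. Any weak limit is the required decomposition.

With one stratum, interpolate the rescaled random path linearly and extend it by constants. This gives random nondecreasing 1-Lipschitz functions $f_i^m$, independent of $Z^m$. They are tight for locally uniform convergence, because $Z^m$ and $f_i^m(Z^m)$ are tight. A joint weak limit gives the $f_i$. ∎

### 4.2 What do covariates add?

Let $C$ be a baseline covariate with finitely many levels. A compatible distribution must now arise from couplings of the two arms within each level. Suppose that at each level one arm has a log-concave density and is at least as dispersed as the other. Let $Z_c$ be distributed as $Y_1$ given $C=c$ if this is the treated arm, and as $-Y_0$ given $C=c$ otherwise.

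**Corollary 9.** *Suppose $\Delta\le_{disp}R\le_{disp}Z_c$ for all $c$, where $R$ has a log-concave density. Then $\Delta$ is compatible, as the ITE distribution of the whole population, if and only if*
$$Q_{Y_1\mid C}(U)-Q_{Y_0\mid C}(U)\le_{cx}\Delta,$$
*where $U$ is independent of $C$.*

*Proof.* Necessity follows from Proposition 1 within each level. For sufficiency, take $w_c=P(C=c)$. Let $J_c$ consist of an index for $\Delta$, shared by all strata, and an index for $X_c$. Here $X_c$ is the narrower arm at level $c$, with the same sign as the arm defining $Z_c$, and we take $R_c=Z_c$. As in Corollary 4(a), $\Psi\le0$. Now apply the statement proved in Section 4.1. ∎

For example, suppose the outcomes are normal with variance $\sigma^2$ in every arm and level. A distribution less dispersed than $N(0,\sigma^2)$ is then compatible exactly when it dominates the distribution of the conditional ATE in convex order.

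## 5 Vector outcomes

With several endpoints there are no quantile functions, and we compare spread through curvature instead. A log-concave function may vanish outside a convex set. A log-convex function is taken to be positive and finite on $\mathbb R^d$.

**Theorem 10.** *Let $X_1,\dots,X_n,Z$ have densities $p_1,\dots,p_n,q$ on $\mathbb R^d$, with $E|Z|^2<\infty$. Suppose that for some Gaussian density $\gamma$, each $p_i/\gamma$ is log-concave and $q/\gamma$ is log-convex. If $Z\le_{cx}\sum_iX_i$ under some coupling, then $Z=\sum_iX_i$ under some coupling.*

We will use Strassen's (1965) theorem: $V\le_{cx}V'$ if and only if $E[V'\mid V]=V$ under some coupling. Below, $\Sigma$ is positive definite and all scales are positive.

**Corollary 11.** *Let $Y_j\sim N(m_j,\sigma_j^2\Sigma)$ for $j=0,1$, and let $\gamma$ be the density of the wider arm. Suppose $\Delta$ has a density $r$ such that $r/\gamma$ is either log-concave or log-convex. Then $\Delta$ is compatible if and only if*
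$$N\big(\theta,(\sigma_1-\sigma_0)^2\Sigma\big)\le_{cx}\Delta\le_{cx}N\big(\theta,(\sigma_1+\sigma_0)^2\Sigma\big).\tag{8}$$

*Proof.* We may assume $m_0=m_1=0$ and $\sigma_1\ge\sigma_0$. Write $Y_j=\sigma_jG_j$.

If $\Delta=Y_1-Y_0$, then $\Delta/(\sigma_1+\sigma_0)$ is a convex combination of $G_1$ and $-G_0$. This gives the upper bound. If $\sigma_1>\sigma_0$, then $G_1$ is a convex combination of $G_0$ and $\Delta/(\sigma_1-\sigma_0)$. Apply a convex Lipschitz $\phi$ and use $E\phi(G_0)=E\phi(G_1)$ to get the lower bound. If $\sigma_1=\sigma_0$, the lower bound is Jensen's inequality.

Now assume (8). If $r/\gamma$ is log-convex, apply Theorem 10 to $(X_1,X_2,Z)=(Y_1,-Y_0,\Delta)$. If $r/\gamma$ is log-concave, choose a coupling with $E[\Delta\mid G_0]=(\sigma_1-\sigma_0)G_0$. Then $E[Y_0+\Delta\mid G_0]=\sigma_1G_0$, so Theorem 10 applies to $(Y_0,\Delta,Y_1)$. ∎

With three or more arms we need no condition on the shape of the distribution. Consider an individual contrast $\sum_{k=1}^K\ell_kY_k$, such as an interaction in a factorial trial, where $Y_k\sim N(m_k,\sigma_k^2\Sigma)$ and $\ell_k\ne0$. Let $\theta$ be its mean. Put $s_k=|\ell_k|\sigma_k$ and $s=\sum_ks_k$, and label the arms so that $s_1$ is largest.

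**Corollary 12.** *If $s\ge2s_1$, then for every distribution of $\Delta$ on $\mathbb R^d$,*
$$\Delta\le_{cx}N\big(\theta,s(s-2s_1)\Sigma\big)\ \Longrightarrow\ \Delta\text{ is compatible}\ \Longrightarrow\ \Delta\le_{cx}N(\theta,s^2\Sigma).$$

*Proof.* Center all the arms. The second implication follows by convexity, as above. For the first, take $Y_1$ independent of $\Delta$ and put $Z=\Delta-\ell_1Y_1$. Let $\gamma$ be the density of $N(0,s_1^2\Sigma)$. The density of $Z$ is a mixture of translates of $\gamma$, so its ratio to $\gamma$ is log-convex.

Since $s(s-2s_1)+s_1^2=(s-s_1)^2$, we have $Z\le_{cx}N(0,(s-s_1)^2\Sigma)$. This is the distribution of $\sum_{k\ge2}\ell_kY_k$ when its terms are positive multiples of one vector. By Theorem 10, $Z=\sum_{k\ge2}\ell_kY_k$ under some coupling. Join this coupling to $(\Delta,Y_1)$ along $Z$. ∎

When the $s_k$ are equal, the two bounds differ by the scale factor $\sqrt{1-2/K}$ in every dimension. For $K=3$, every vector dominated in convex order by $N(0,3I)$ is a sum of three standard Gaussian vectors. Hua et al. (2026) prove this for $N(0,I)$.

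### 5.1 Proof of Theorem 10

The proof builds on Fathi et al. (2020). They show that the two-marginal Schrödinger system preserves convexity, and deduce the contraction theorem of Caffarelli (2000). We use this idea for a system with $n+1$ marginals.

*Step 1: truncation.* After a linear change of coordinates, $\gamma$ has identity covariance. Let $X_i^m$ and $Z^m$ have densities proportional to
$$p_i(x)e^{-|x|^2/m}1\{|x|\le m\}\qquad\text{and}\qquad q(z)e^{-|z|^2/m}.$$
They satisfy the curvature assumptions with $\gamma\propto e^{-\beta|x|^2/2}$, where $\beta=1+2/m$. They converge to $X_i$ and $Z$ in quadratic Wasserstein distance.

By Strassen's theorem there is a coupling with $E[\sum_iX_i\mid Z]=Z$. Attach $X_i^m$ to $X_i$ and $Z^m$ to $Z$ by optimal couplings, using fresh independent randomness. Put $M_i=E[X_i^m\mid Z,Z^m]$. Then
$$\Big\|Z^m-\sum_iM_i\Big\|_2\le\|Z^m-Z\|_2+\sum_i\|X_i^m-X_i\|_2\to0.$$
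By tightness, it is enough to show for each large $m$ that
$$\inf_\pi E_\pi\Big|Z^m-\sum_iX_i^m\Big|^2\le E\Big|Z^m-\sum_iM_i\Big|^2,\tag{9}$$
where $\pi$ ranges over couplings.

We now fix $m$ and drop it from the notation. Thus the $p_i$ are supported in a closed ball $\mathbb B$, and $q$ has all exponential moments.

*Step 2: a coupling with log-concave factors.* Call a positive function $f$ *flat* if $f(x)e^{\beta|x|^2/2}$ is log-convex. Translates of flat functions are flat. By Hölder's inequality, so are positive mixtures, on any convex set where they are finite.

Fix $0<\varepsilon<1$ and put $k(v)=e^{-|v|^2/\varepsilon}$. Let $\mathcal U$ be the set of $u\in C(\mathbb B)^n$ for which every $e^{u_i}$ is flat. It is nonempty, closed and convex.

For $u\in\mathcal U$, let $A_i$ be the probability density proportional to $p_ie^{-u_i}$. It is log-concave, being the product of the log-concave functions $p_ie^{\beta|x|^2/2}$ and $e^{-u_i-\beta|x|^2/2}$. Convolution preserves log-concavity (Prékopa 1973), so
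$$L=A_1*\cdots*A_n*k$$
is log-concave. Hence $q/L$ is flat. Define
$$H(y)=\int\frac{q(z)}{L(z)}k(z-y)\,dz,\qquad \Gamma_i(u)(x)=\log\int H\Big(x+\sum_{j\ne i}x_j\Big)\prod_{j\ne i}A_j(x_j)\,dx_j,$$
for $y\in n\mathbb B$ and $x\in\mathbb B$.

The value $L(z)$ is an average of $k(z-y')$ over $y'\in n\mathbb B$. So for a constant $\kappa$ not depending on $u$,
$$e^{-\kappa(1+|z|)}\le k(z-y)/L(z)\le e^{\kappa(1+|z|)}\qquad(y\in n\mathbb B).$$
Since $q$ has all exponential moments, $H$ is bounded above, bounded away from zero and Lipschitz on $n\mathbb B$, uniformly in $u$. Both $H$ and $e^{\Gamma_i(u)}$ are mixtures of translates of $q/L$, so they are flat.

Therefore $\Gamma$ maps $\mathcal U$ into itself, and its image is relatively compact by the Arzelà–Ascoli theorem. Changing $u$ by $\delta$ in supremum norm changes each $A_i$ by a factor between $e^{-2\delta}$ and $e^{2\delta}$. So $\Gamma(u)$ changes by at most $4n\delta$, and $\Gamma$ is continuous. Schauder's theorem gives a fixed point $u$.

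For this $u$, define the density
$$\pi(x_1,\dots,x_n,z)=\frac{q(z)}{L(z)}\,k\Big(z-\sum_ix_i\Big)\prod_iA_i(x_i).$$
Its $z$-marginal is $q$. Its $x_i$-marginal is $A_ie^{\Gamma_i(u)}=A_ie^{u_i}$, which is proportional to $p_i$ and hence equal to it. So $\pi$ is a coupling.

*Step 3: the cost of this coupling.* The relative entropy of $\pi$ with respect to the product of its marginals is nonnegative. That is,
$$\frac1\varepsilon E_\pi\Big|Z-\sum_iX_i\Big|^2\le\sum_iE\log\frac{A_i}{p_i}(X_i)-E\log L(Z).\tag{10}$$
All terms are finite, because $\log(A_i/p_i)$ is bounded on $\{p_i>0\}$ and $|\log L|$ grows at most quadratically. Also $E\log p_i(X_i)$ is finite, because $p_i$ is log-concave.

Let $\xi_i\sim p_i$ be independent of each other and of everything else, and put $V_i=(1-\varepsilon)M_i+\varepsilon\xi_i$. A change of variables in the integral defining $L$ gives
$$L(Z)\ge\varepsilon^{nd}\,E\Big[k\Big(Z-\sum_iV_i\Big)\prod_i\frac{A_i(V_i)}{p_i(\xi_i)}\ \Big|\ Z,M_1,\dots,M_n\Big].$$
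The function $\log A_i$ is concave, and $M_i$ is a conditional expectation of $X_i$. Hence
$$E\log A_i(V_i)\ge(1-\varepsilon)E\log A_i(M_i)+\varepsilon E\log A_i(\xi_i)\ge E\log A_i(X_i).$$
Jensen's inequality now yields
$$E\log L(Z)\ge nd\log\varepsilon-\frac1\varepsilon E\Big|Z-\sum_iV_i\Big|^2+\sum_iE\log\frac{A_i}{p_i}(X_i).$$
Combining this with (10),
$$E_\pi\Big|Z-\sum_iX_i\Big|^2\le E\Big|Z-\sum_iV_i\Big|^2+nd\,\varepsilon\log(1/\varepsilon).$$
Letting $\varepsilon\to0$ proves (9). ∎

## 6 Can the wider arm be replaced by another scale?

Corollaries 8 and 11 compare $\Delta$ with the wider arm. A larger reference scale would admit more narrow distributions, and a smaller one would admit more wide distributions. Both changes make the results false.

**Proposition 13.** *Let $Y_j\sim N(0,\sigma_j^2)$ with $0<\sigma_0<\sigma_1$, and let $0<|\tau-\sigma_1|<\sigma_0$. There is an incompatible $\Delta$ satisfying (1) with the following properties.*

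- *If $\tau>\sigma_1$, its density is log-concave relative to $N(0,\tau^2)$, and it is less dispersed than $N(0,\tau^2)$.*
- *If $\tau<\sigma_1$, its density is log-convex relative to $N(0,\tau^2)$, and it is more dispersed than $N(0,\tau^2)$.*

*Proof.* Let $G$ be standard normal, and let $\Delta$ have density proportional to $\exp\{-x^2/(2\tau^2)+\lambda|x|\}$. This is log-concave relative to $N(0,\tau^2)$ for $\lambda<0$ and log-convex for $\lambda>0$.

The statements about dispersion follow from the contraction theorem (Caffarelli 2000; Fathi et al. 2020). In one dimension, it says that the increasing map from a density log-convex relative to a Gaussian, to one log-concave relative to the same Gaussian, is 1-Lipschitz.

Note that $E|\Delta|$ increases continuously from $0$ to $\infty$ with $\lambda$.

*Case 1: $\tau>\sigma_1$.* Choose $\lambda<0$ so that $E|\Delta|=(\sigma_1-\sigma_0)E|G|=E|\Delta^-|$. Then $|\Delta|$ is stochastically smaller than $\tau|G|$, so $\Delta\le_{cx}\Delta^+$ by symmetry.

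The densities of $|\Delta|$ and $|\Delta^-|$ have equal mass and equal mean, and their log-ratio is a strictly convex quadratic. Their difference therefore has the sign pattern $+,-,+$. This gives $|\Delta^-|\le_{cx}|\Delta|$, and hence $\Delta^-\le_{cx}\Delta$.

If $\Delta=Y_1-Y_0$, the two sides of $|Y_1|\le|Y_0|+|\Delta|$ have the same mean and so are almost surely equal. Then $|\Delta|\le|Y_1|$. This is impossible, since $\Delta$ has the heavier tails.

*Case 2: $\tau<\sigma_1$.* Choose $\lambda>0$ so that $E|\Delta|=(\sigma_1+\sigma_0)E|G|$. Now $|\Delta|$ is stochastically larger than $\tau|G|$, and its log density ratio to $|\Delta^+|$ is strictly concave. So (1) follows in the same way.

Compatibility would force $|\Delta|=|Y_0|+|Y_1|\ge|Y_1|$. This is impossible, since $\Delta$ has the lighter tails. ∎

For equal variances $\sigma^2$, a larger scale is possible: every centered $2\sigma$-Lipschitz image of a standard Gaussian is a compatible value of $\Delta-\theta$ (see Song 2026). Proposition 13 shows that this extra room disappears as soon as the variances differ.

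## 7 Discussion of ATE versus ITE

Suppose the two arms have the same log-concave density, as the Fisher null would imply. By Corollary 8, every mean-zero distribution less dispersed than the outcome is compatible. Within this class, a trial of any size establishes the Neyman null and nothing more.

Assuming positive dependence does not change this. The coupling in Theorem 7 makes $Y_0$ stochastically increasing in $Y_1$, and preserves ranks within latent classes.

The characterization also gives sharp prediction limits. Suppose the arms are log-concave and differ by a shift, and assume $\Delta\le_{disp}Y_1$. With $y_\alpha=Q_{Y_1}(1-\alpha)$,
$$Q_\Delta(1-\alpha)-\theta\le\int_0^{1-\alpha}\{Q_\Delta(1-\alpha)-Q_\Delta(u)\}\,du\le E(y_\alpha-Y_1)_+.$$
Equality holds for $\min(Y_1,y_\alpha)$ shifted to have mean $\theta$, and this distribution is compatible by Corollary 8. So $\theta+E(y_\alpha-Y_1)_+$ is the smallest valid upper prediction limit under the assumption. For normal arms and $\alpha=0.05$ it is $\theta+1.67\sigma$, against $\theta+3.92\sigma$ without the assumption.

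### 7.1 Numerical examples

Let $Y_0$ be uniform on $\{-4,\dots,4\}$ and $Y_1$ uniform on $\{-5,\dots,5\}$. Consider the pmf $(v,1-2v,v)$ on $\{-1,0,1\}$ with $v\le5/11$. The pointwise pmf and cdf bounds allow every $v\ge9/99$. Here $T_{Y_1}(u)=\min(u+1/11,1)$, so Corollary 4(a) applies. Since $\Delta^-$ has pmf $(25,49,25)/99$, the candidate is compatible exactly when $v\ge25/99$.

Next let $Y_0\sim N(0,1)$ and $Y_1\sim N(\theta,1.2^2)$. For standard normal $G$ and $z\ge0$, consider
$$\Delta=\theta+1.2\,\mathrm{sign}(G)(|G|-z)_+.$$
Some patients have exactly the average effect, and the remaining effects are unbounded. This distribution is less dispersed than $Y_1$, and the lower bound in (1) reduces to $1.2\,E(|G|-z)_+\ge0.2\,E|G|$. So it is compatible exactly when $z\le z^*\approx1.12$. At this boundary about 74% of patients have the average effect.

### 7.2 Further discussion

For two arms, we have not characterized distributions that are narrower than the wider arm in some places and wider in others. Proposition 13 shows that further inequalities are needed there. Our results on narrow effects also require the two arms to be ordered in spread. For three or more arms, we do not know whether $s(s-2s_1)$ is the best dimension-free constant in Corollary 12.
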